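\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}

\title{On the convergence rate of the nonlinear Dirichlet--Neumann iteration for temperature dependent materials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Dirichlet--Neumann iteration for one implicit Euler step, or the steady state, of two coupled nonlinear heat equations. Conductivities and heat capacities depend on the temperature and lie between positive constants, and the conductivities are Lipschitz continuous. In the absence of heat sources we prove that, from any initial guess, each iteration multiplies the error by at most a constant times the rate of a linear problem with frozen coefficients. The constant is explicit and depends only on the material laws and the temperature range. It is the same for all Lipschitz geometries, dimensions and time steps, and for all two-point flux discretizations. For the spatially continuous problem with bounded sources and a continuous, compatible previous temperature, the constant tends to one with the time step, and the iteration with small flux relaxation converges globally once the step is small enough. We also bound the rate for an incompressible flow with constant fluid properties, at any P\'eclet number. Finally, the known one dimensional convergence theorem does not carry over to the plane: whenever the ratio of the conductivities is not constant, there is a steady problem with a bounded source whose solution is an unstable fixed point for every positive relaxation parameter.
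\end{abstract}

\textit{Keywords:} Thermal Fluid Structure Interaction, Nonlinear Transmission Problem, Jumping Nonlinearities, Dirichlet--Neumann Iteration, Caccioppoli Inequality

\section{Introduction}

In a partitioned simulation of heat transfer, one code receives the interface temperature and returns a heat flux, and a second code receives this flux and returns a temperature. Repeating the exchange gives the Dirichlet--Neumann iteration. For linear problems it is a classical domain decomposition method, which converges on general geometries if the relaxation parameter is small enough \cite{QV}.

Our motivation is thermal fluid structure interaction, where the iteration is fast even without relaxation \cite{BGKM}. Henshaw and Chand \cite{HC} explained this for semidiscrete linear heat equations, and Monge and Birken \cite{MB} computed the exact rate of a fully discrete linear problem in 1D. Recent work treats waveform relaxation for the linear problem \cite{BGKL,BK}. In applications such as steel cooling, however, the coefficients vary with the temperature. Monge and Birken observed that their linear formula, evaluated at a fixed temperature, still estimates the rate of nonlinear 2D computations. This raises the question whether the linear rate controls the nonlinear iteration, and at what price.

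Much less is known in the nonlinear case. Berninger, Kornhuber and Sander \cite{BKS1,BKS2} considered steady problems with a different conductivity law on each subdomain, so called jumping nonlinearities. They proved convergence of the relaxed iteration in 1D and gave 2D experiments suggesting that it also converges in higher dimensions. The sufficient conditions behind their proof can fail in 2D \cite{Ber}, which leaves the question of convergence open. Chaouqui, Gander, Kumbhar and Vanzan \cite{CGKV} obtained quadratic convergence for special parameters in 1D. On Lipschitz domains, Engstr\"om \cite{Eng} proved local convergence for semilinear equations, where the conductivity does not depend on the solution, and Engstr\"om and Hansen \cite{EH} analyzed modified methods for quasilinear parabolic equations.

The obstacle in higher dimensions is that the coupled operator is in general neither monotone nor Lipschitz continuous in the energy space. Our starting point is that a convergence proof only has to compare an iterate with the exact solution. The bad term in this comparison is the error times the gradient of the exact solution. Since the exact solution satisfies a heat equation, a Caccioppoli inequality controls this term, with a constant that does not see the geometry.

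Let $\rho$ be the rate of the linear problem whose coefficients are frozen at their least favourable values. For bounded, uniformly positive coefficients and Lipschitz continuous conductivities, we obtain the following.
\begin{itemize}
\item Without heat sources, each unrelaxed iteration multiplies the error by at most $(1+\kappa_0)\rho$, whatever the initial guess. The number $\kappa_0$ depends only on the materials and the temperature range (Theorem~\ref{th:rate}). If $\kappa_0$ is below an explicit threshold, the relaxed iteration converges globally for every value of $\rho$ (Theorem~\ref{th:relax}). Both results hold in any dimension, for any time step, and both without space discretization and for two-point flux schemes.
\item For the spatially continuous problem with bounded sources, $\kappa_0$ can be replaced by a number that tends to zero with the time step, provided the previous temperature is continuous and matches the boundary data. Thus a small step and small relaxation give global convergence for arbitrarily strong nonlinearities (Theorem~\ref{th:small}).
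\item For the spatially continuous problem without sources, a bound of the same kind holds when the fluid has constant properties and moves with a given incompressible velocity. The constant does not depend on the velocity (Theorem~\ref{th:flow}).
\item The 1D theorem of \cite{BKS1} is false in 2D. For \emph{every} pair of conductivities with nonconstant ratio, there is a steady problem with a bounded source for which no positive relaxation parameter makes the iteration stable (Theorem~\ref{th:counter}).
\end{itemize}
To our knowledge these are the first convergence and instability theorems for this iteration with jumping nonlinearities on general domains.

Section 2 sets up the model problem, the iteration and the linear rate. The convergence analysis is in section 3 and is extended to convection in section 4. Section 5 contains two test cases: the steel model used in \cite{MB}, and the unstable problem.

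\section{A Model Problem: Coupled Nonlinear Heat Equations}

\subsection{Model Problem}

Let a bounded Lipschitz domain $\Omega\subset\R^d$ be divided into two Lipschitz domains $\Omega_1,\Omega_2$ with interface $\Gamma$. We consider
\begin{equation*}
\alpha_m(\theta)\,\partial_t\theta-\nabla\cdot(\lambda_m(\theta)\nabla\theta)=f\quad\text{in }\Omega_m,\quad m=1,2,
\end{equation*}
with temperature and normal heat flux continuous across $\Gamma$. The temperature equals $\theta_D\in H^1(\Omega)\cap L^\infty(\Omega)$ on $\Gamma_D\subset\partial\Omega$, the rest of the boundary is insulated, and $f$ is bounded. Let $V$ and $V_m$ consist of the $H^1$ functions on $\Omega$ and $\Omega_m$ that vanish on $\Gamma_D$. As usual, we assume that $V_1$ and $V_2$ have the same space $\Lambda$ of traces on $\Gamma$. Two functions $v_m\in V_m$ with equal traces then form an element of $V$.

Throughout, $\lambda_m,\alpha_m:\R\to\R$ lie between positive constants, $\lambda_m$ is Lipschitz continuous and $\alpha_m$ is continuous. We use the Kirchhoff transforms, enthalpies and diffusivities
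\begin{equation*}
K_m(\theta)=\int_0^\theta\lambda_m(s)\,ds,\qquad E_m(\theta)=\int_0^\theta\alpha_m(s)\,ds,\qquad D_m=\frac{\lambda_m}{\alpha_m}.
\end{equation*}
The jump in the conductivities is described by
\begin{equation*}
\Phi=K_1\circ K_2^{-1},\qquad a=\Phi'=\frac{\lambda_1}{\lambda_2}\circ K_2^{-1}.
\end{equation*}
Superscripts $+$ and $-$ denote the supremum and infimum of a coefficient over $\R$. We let $L$ be the Lipschitz constant of $a$ and put
\begin{equation*}
\beta=\frac{D_2^+}{D_2^-},\qquad \gamma=\frac{a^+D_1^+}{a^-D_1^-}.
\end{equation*}

\subsection{Time Discretization}

Given a bounded previous temperature $\theta^n$, an implicit Euler step consists of finding $\theta\in\theta_D+V$ with
\begin{equation}\label{step}
R_1(\theta;v)+R_2(\theta;v)=0\quad\text{for all }v\in V,
\end{equation}
where
\begin{equation*}
R_m(\theta;v)=\int_{\Omega_m}\nabla K_m(\theta)\cdot\nabla v\,dx+\int_{\Omega_m}\Big(\frac{E_m(\theta)-E_m(\theta^n)}{\dt}-f\Big)v\,d\mu_m
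\end{equation*}
and, for now, $d\mu_m=dx$. The steady problem is included as $\dt=\infty$, in which case $\Gamma_D$ must meet both $\partial\Omega_m$ in a set of positive measure. Freezing the argument of $\lambda_m$ gives a strongly monotone problem, and Schauder's theorem then yields a solution. We fix a solution $\theta$, denote its trace by $\theta_\Gamma$, and write
\begin{equation*}
u=K_2(\theta)\quad\text{on all of }\Omega .
\end{equation*}

\subsection{Space Discretization}\label{sec:space}

We also treat two-point flux schemes. Each subdomain is now a finite graph with transmissibilities $\tau_{ij}^m>0$ on the edges and volumes $\mu_i^m\ge0$ at the nodes. The two graphs have only the interface nodes in common, and
\begin{align*}
R_m(\theta;v)={}&\sum_{\text{edges }ij}\tau_{ij}^m\big(K_m(\theta_i)-K_m(\theta_j)\big)(v_i-v_j)\\
&+\sum_i\mu_i^m\Big(\frac{E_m(\theta_i)-E_m(\theta_i^n)}{\dt}-f_i\Big)v_i .
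\end{align*}
Every connected component of either graph must contain a Dirichlet node or, if $\dt<\infty$, a node of positive volume. This covers vertex centred finite volumes with two-point fluxes. It also covers linear finite elements with lumped mass and interpolated Kirchhoff transform, if the stiffness matrices have no positive off-diagonal entries. There is no restriction on the aspect ratio.

No separate analysis is needed, thanks to the familiar device of replacing a graph by a metric graph. Turn each edge into an interval of length $1/\tau_{ij}^m$. Let $\Omega_m$ be the union of these intervals, $dx$ the length measure, and $\mu_m$ the measure with mass $\mu_i^m$ at node $i$. Here $H^1$ consists of the continuous functions that are in $H^1$ on each edge. Test functions supported inside an edge show that $K_m(\theta)$ is affine there. Hence \eqref{step} on the metric graph, and each of its subproblems, is exactly the discrete scheme. Lemma~\ref{lem:cacc} and Theorems~\ref{th:rate} and~\ref{th:relax} use only the chain rule, truncation and Hilbert space arguments, so their proofs cover both settings.

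\subsection{Dirichlet--Neumann Iteration}

For $g\in\theta_\Gamma+\Lambda$, let $\theta_m[g]$ solve the equation on $\Omega_m$ with the value $g$ on $\Gamma$. Its heat flux $S_m(g)\in\Lambda'$ is defined by
\begin{equation*}
\langle S_m(g),v|_\Gamma\rangle=R_m(\theta_m[g];v),\qquad v\in V_m .
\end{equation*}
In the variable $K_m(\theta)$ the Dirichlet and Neumann problems on $\Omega_m$ are strongly monotone, and so they are uniquely solvable. Equation \eqref{step} says that $S_1(\theta_\Gamma)+S_2(\theta_\Gamma)=0$. The iteration with relaxation parameter $\omega>0$ is
\begin{equation}\label{DN}
S_2(g^{k+1})=(1-\omega)S_2(g^k)-\omega S_1(g^k).
\end{equation}
It requires one Dirichlet solve on $\Omega_1$ and one Neumann solve on $\Omega_2$ per iteration. For $\omega=1$ it is the iteration of \cite{MB}. Otherwise it relaxes the heat flux. In the steady case this is the same as relaxing $K_2(g)$, which is the method of \cite{BKS1}. We measure the error by
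\begin{equation*}
z^k=K_2(g^k)-K_2(\theta_\Gamma)\in\Lambda .
\end{equation*}

\subsection{The Linear Rate}

Put $\hat D_1=D_1^-$ and $\hat D_2=D_2^+$. For $v\in V_m$ and $\eta\in\Lambda$ define
\begin{equation*}
|v|_m^2=\int_{\Omega_m}|\nabla v|^2dx+\frac1{\hat D_m\dt}\int_{\Omega_m}v^2d\mu_m,\qquad
\|\eta\|_m=\min_{v|_\Gamma=\eta}|v|_m .
\end{equation*}
The norm on $\Lambda'$ dual to $\|\cdot\|_2$ is $\|\cdot\|_*$. Lebesgue norms are always written out, as in $\|\cdot\|_{L^2}$. We set
\begin{equation*}
\sigma=\sup_{\eta\ne0}\frac{\|\eta\|_1^2}{\|\eta\|_2^2},\qquad \rho=a^+\sigma .
\end{equation*}
Consider the linear problem with conductivities $a^+$ and $1$ and diffusivities $\hat D_1$ and $\hat D_2$. Its Schur complements have the quadratic forms $a^+\|\cdot\|_1^2$ and $\|\cdot\|_2^2$. Therefore $\rho$ is exactly the spectral radius of its iteration operator $\Sigma=-{S^{(2)}}^{-1}S^{(1)}$, the quantity that \cite{MB} computes for a particular discretization.

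Two simple estimates are useful. In the continuous setting, suppose a trace preserving map $V_2\to V_1$ increases $\int|\nabla v|^2$ and $\int v^2$ by at most a factor $C_{\rm ext}$. Then
\begin{equation}\label{ext}
\rho\le C_{\rm ext}\,a^+\max\{1,D_2^+/D_1^-\}\quad\text{for all }\dt .
\end{equation}
For mirror symmetric subdomains and boundary conditions, $C_{\rm ext}=1$. On a fixed mesh whose interface nodes have $\mu_i^1=0$ and $\mu_i^2>0$, extension by zero gives $\rho=O(\dt)$.

\section{Convergence Analysis}

\subsection{A Caccioppoli Inequality}

Let $H\in[0,\infty]$ be the smallest constant with
\begin{equation}\label{hardy}
a^-\!\int_{\Omega_1}\varphi^2|\nabla u|^2dx+\int_{\Omega_2}\varphi^2|\nabla u|^2dx\le H^2\big(a^+|\varphi|_1^2+|\varphi|_2^2\big)\quad\text{for all }\varphi\in V,
\end{equation}
and define
\begin{equation*}
\kappa=\frac{LH}{\sqrt{a^-a^+}} .
\end{equation*}
By truncation and Fatou's lemma, it is enough to verify \eqref{hardy} for bounded $\varphi$. With $u^n=K_2(\theta^n)$, equation \eqref{step} reads
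\begin{equation}\label{ueq}
\int A\nabla u\cdot\nabla v\,dx+\frac1{\dt}\int c\,(u-u^n)v\,d\mu=\int fv\,d\mu,\qquad v\in V,
\end{equation}
where each integral is a sum over the two subdomains. The function $c$ is a difference quotient of $E_m\circ K_2^{-1}$, and
\begin{equation*}
A=a(u),\quad \frac{a^-}{D_1^+}\le c\le\frac{a^+}{D_1^-}\quad\text{on }\Omega_1,\qquad
A=1,\quad\frac1{D_2^+}\le c\le\frac1{D_2^-}\quad\text{on }\Omega_2 .
\end{equation*}
The following estimate is a form of the classical derivation of Hardy inequalities from a positive supersolution, here a cosine of $u$.

\begin{lemma}\label{lem:cacc}
Let $f=0$, and let $\theta^n$ and $\theta_D$ take values in $[\theta_{\min},\theta_{\max}]$. Then so does $\theta$. With $\ell=K_2(\theta_{\max})-K_2(\theta_{\min})$ we have $H\le\sqrt\beta\,\ell/\pi$, and hence
\begin{equation}\label{kappa0}
\kappa\le\kappa_0:=\frac{\sqrt\beta\,L\,\ell}{\pi\sqrt{a^-a^+}} .
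\end{equation}
\end{lemma}

\begin{proof}
Let $u_0\pm\ell/2$ be the images of $\theta_{\max}$ and $\theta_{\min}$ under $K_2$. Testing \eqref{ueq} with $(u-u_0-\ell/2)_+$ and $(u_0-\ell/2-u)_+$ gives $|u-u_0|\le\ell/2$.

Fix $0<s<\pi/\ell$ and let $F=s^{-1}\tan(s(u-u_0))$. This function is bounded, and $\nabla F=(1+s^2F^2)\nabla u$. For bounded $\varphi\in V$ we test with $v=F\varphi^2$. Completing the square,
\begin{equation*}
\nabla u\cdot\nabla v=\varphi^2|\nabla u|^2+|sF\varphi\nabla u+s^{-1}\nabla\varphi|^2-s^{-2}|\nabla\varphi|^2 .
\end{equation*}
Next put $t=s|u-u_0|<\pi/2$. Since $|u^n-u_0|\le\ell/2$,
\begin{equation*}
(u^n-u)F\le\Big(\frac\ell2-|u-u_0|\Big)|F|\le s^{-2}\Big(\frac\pi2-t\Big)\tan t\le s^{-2}.
\end{equation*}
It follows that
\begin{equation*}
s^2\!\int A\varphi^2|\nabla u|^2dx\le\int A|\nabla\varphi|^2dx+\frac1{\dt}\int c\varphi^2d\mu\le a^+|\varphi|_1^2+\beta|\varphi|_2^2 .
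\end{equation*}
Now use $\beta\ge1$ and let $s\to\pi/\ell$.
\end{proof}

In the situation of the lemma, the coefficients may be continued by constants outside $[\theta_{\min},\theta_{\max}]$ without changing the solution. If the iteration uses these continued laws, $\kappa_0$ involves only their values on that interval. The bound also holds at every time step, since the temperature never leaves the interval.

\subsection{The Unrelaxed Iteration}

We first derive the error equations. For $g\in\theta_\Gamma+\Lambda$ write
\begin{equation*}
z=K_2(g)-K_2(\theta_\Gamma),\qquad r=S_1(g)-S_1(\theta_\Gamma),\qquad p=S_2(g)-S_2(\theta_\Gamma),
\end{equation*}
and let $y_m=K_m(\theta_m[g])-K_m(\theta)\in V_m$. Subtracting the equations for $\theta_m[g]$ and $\theta$ gives
\begin{equation}\label{erreq}
b_1(y_1,v)=\langle r,v|_\Gamma\rangle\quad(v\in V_1),\qquad b_2(y_2,v)=\langle p,v|_\Gamma\rangle\quad(v\in V_2).
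\end{equation}
Here
\begin{equation*}
b_m(y,v)=\int_{\Omega_m}\nabla y\cdot\nabla v\,dx+\frac1{\dt}\int_{\Omega_m}c_myv\,d\mu_m,
\end{equation*}
and $c_m\in[1/D_m^+,1/D_m^-]$ is a difference quotient of $E_m\circ K_m^{-1}$. Thus
\begin{equation*}
b_1(v,v)\le|v|_1^2,\qquad |v|_2^2\le b_2(v,v)\le\beta|v|_2^2 .
\end{equation*}
By \eqref{erreq}, $y_m$ minimizes $b_m(v,v)$ among the functions with the same trace. The trace of $y_2$ is $z$, and that of $y_1$ is $\zeta=K_1(g)-K_1(\theta_\Gamma)$. Inserting minimal extensions in \eqref{erreq} and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{flux}
\|r\|_*\le\sqrt\sigma\,\|\zeta\|_1,\qquad
\|z\|_2^2\le\langle p,z\rangle\le\beta\|z\|_2^2,\qquad
\|p\|_*^2\le\beta\langle p,z\rangle .
\end{equation}

It remains to relate $\zeta$ to $z$. If $\varphi\in V$ has trace $z$, then $\zeta$ is the trace of $\Psi(\varphi)=\Phi(u+\varphi)-\Phi(u)$. We have $|\Psi(\varphi)|\le a^+|\varphi|$ and
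\begin{equation}\label{chain}
\nabla\Psi(\varphi)=a(u+\varphi)\nabla\varphi+\big(a(u+\varphi)-a(u)\big)\nabla u .
\end{equation}
Consequently,
\begin{equation}\label{psi}
|\Psi(\varphi)|_m\le a^+|\varphi|_m+L\|\varphi\nabla u\|_{L^2(\Omega_m)},\qquad m=1,2 .
\end{equation}
The last term contains the gradient of the exact solution, and not that of the iterate. This is why \eqref{hardy} applies however large or rough the error is.

\begin{theorem}\label{th:rate}
Let $\omega=1$ and $H<\infty$. Then, for every $g^0\in\theta_\Gamma+\Lambda$,
\begin{equation*}
\|z^{k+1}\|_2\le(1+\kappa)\,\rho\,\|z^k\|_2,\qquad k\ge0 .
\end{equation*}
In particular, if $f=0$ and the data lie in $[\theta_{\min},\theta_{\max}]$, this holds with $\kappa_0$ from \eqref{kappa0} in place of $\kappa$, for every geometry, every $\dt$ and every scheme of section~\ref{sec:space}.
\end{theorem}

\begin{proof}
Take $g=g^k$, and let $\varphi\in V$ be the minimal extension of $z$ on both subdomains, so that $|\varphi|_m=\|z\|_m$. By \eqref{hardy}, at least one of the inequalities
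\begin{equation*}
\|\varphi\nabla u\|_{L^2(\Omega_1)}\le H\sqrt{a^+/a^-}\,\|z\|_1,\qquad
\|\varphi\nabla u\|_{L^2(\Omega_2)}\le H\|z\|_2
\end{equation*}
is true. In the first case \eqref{psi} gives $\|\zeta\|_1\le a^+(1+\kappa)\|z\|_1$. In the second it gives $\|\zeta\|_2\le a^+(1+\kappa)\|z\|_2$. In both cases
\begin{equation*}
\|\zeta\|_1\le\sqrt\sigma\,a^+(1+\kappa)\|z\|_2,
\end{equation*}
and so $\|r^k\|_*\le(1+\kappa)\rho\|z^k\|_2$ by \eqref{flux}. The iteration reads $p^{k+1}=-r^k$. Hence
\begin{equation*}
\|z^{k+1}\|_2^2\le\langle p^{k+1},z^{k+1}\rangle\le\|r^k\|_*\|z^{k+1}\|_2 .\qedhere
\end{equation*}
\end{proof}

For constant coefficients $\kappa=0$, and the estimate is sharp. In general, geometry, mesh and time step enter the source-free bound only through $\rho$. A strong contrast between the materials therefore makes the nonlinear iteration fast, as it does the linear one. Likewise, on a fixed mesh with $\rho=O(\dt)$, the nonlinear rate is $O(\dt)$, independently of the initial guess.

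\subsection{The Relaxed Iteration}

If $\rho$ is not small, relaxation is needed. We then use a Bregman distance as a Lyapunov function, as in the analysis of mirror descent \cite{NY}.

\begin{theorem}\label{th:relax}
Suppose that $\gamma\kappa<1$. This is the case if $f=0$, the data lie in $[\theta_{\min},\theta_{\max}]$ and $\gamma\kappa_0<1$. If
\begin{equation}\label{omega}
0<\omega\le\frac{1-\gamma\kappa}{(\sqrt\beta+2\sqrt{\gamma\rho}\,)^2},
\end{equation}
then, for every $g^0\in\theta_\Gamma+\Lambda$,
\begin{equation*}
\|z^k\|_2^2\le2\beta\Big(1-\frac{\omega(1-\gamma\kappa)}2\Big)^k\|z^0\|_2^2 .
\end{equation*}
\end{theorem}

\begin{proof}
Take $g=g^k$, and this time let $\varphi=K_2(\theta_m[g])-K_2(\theta)$ on $\Omega_m$. Then $\varphi\in V$ has trace $z$, with $y_2=\varphi$ and $y_1=\Psi(\varphi)$. Put
\begin{equation*}
W^2=\langle p,z\rangle+\frac{a^+}\gamma|\varphi|_1^2 .
\end{equation*}
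Since $\langle p,z\rangle\ge|\varphi|_2^2$ and $\gamma\ge1$, inequality \eqref{hardy} gives
\begin{equation*}
L\|\varphi\nabla u\|_{L^2(\Omega_1)}\le\kappa\sqrt{\gamma a^+}\,W,\qquad |\varphi|_1\le\sqrt{\gamma/a^+}\,W .
\end{equation*}
Using \eqref{erreq}, \eqref{chain} and $y_1\varphi\ge a^-\varphi^2$, we find
\begin{equation*}
\langle r,z\rangle=b_1(y_1,\varphi)\ge\frac{a^+}\gamma|\varphi|_1^2-L\|\varphi\nabla u\|_{L^2(\Omega_1)}|\varphi|_1 .
\end{equation*}
Moreover, $\|\zeta\|_1\le(1+\kappa)\sqrt{\gamma a^+}\,W$ by \eqref{psi}. Together with \eqref{flux} and $\kappa<1$, this yields
\begin{equation}\label{mono}
\langle p+r,z\rangle\ge(1-\gamma\kappa)W^2,\qquad \|p+r\|_*\le\big(\sqrt\beta+2\sqrt{\gamma\rho}\,\big)W .
\end{equation}

With $e=E_2\circ K_2^{-1}$, define
\begin{equation*}
J(z)=\min_{v\in V_2,\ v|_\Gamma=z}\ \frac12\int_{\Omega_2}|\nabla v|^2dx+\frac1{\dt}\int_{\Omega_2}\int_0^{v}\big(e(u+s)-e(u)\big)\,ds\,d\mu_2 .
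\end{equation*}
Then $J\ge0=J(0)$. The minimizer is $y_2$, and the derivative of the minimized functional at $y_2$ is $v\mapsto\langle p,v|_\Gamma\rangle$. Since $e'\ge1/D_2^+$,
\begin{equation}\label{convex}
J(z')\ge J(z)+\langle p,z'-z\rangle+\tfrac12\|z'-z\|_2^2\quad\text{for all }z'\in\Lambda .
\end{equation}
Let $\mathcal E^k=\langle p^k,z^k\rangle-J(z^k)$. Taking $z'=0$ in \eqref{convex} shows that
\begin{equation}\label{equiv}
\tfrac12\|z^k\|_2^2\le\mathcal E^k\le\langle p^k,z^k\rangle\le\min\{W^2,\beta\|z^k\|_2^2\}.
\end{equation}
Taking $z'=z^{k+1}$ gives
\begin{align*}
\mathcal E^{k+1}-\mathcal E^k&\le\langle p^{k+1}-p^k,z^{k+1}\rangle-\tfrac12\|z^{k+1}-z^k\|_2^2\\
&\le\langle p^{k+1}-p^k,z^k\rangle+\tfrac12\|p^{k+1}-p^k\|_*^2 .
\end{align*}
By \eqref{DN}, $p^{k+1}-p^k=-\omega(p^k+r^k)$. By \eqref{mono} and \eqref{omega}, the right hand side is therefore at most $-\frac12\omega(1-\gamma\kappa)W^2$. The claim follows from \eqref{equiv}.
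\end{proof}

The proofs use only that $H$ is a valid constant in \eqref{hardy}. In both theorems, $\kappa$ may thus be replaced by any upper bound.

\subsection{Small Time Steps}

The hypothesis $\gamma\kappa_0<1$ limits the strength of the nonlinearity. For small time steps no such limit is needed, and sources are allowed.

\begin{theorem}\label{th:small}
In the spatially continuous setting, let $f$ be bounded and let $\theta^n\in C(\overline\Omega)$ agree with $\theta_D$ on $\Gamma_D$. Then $\kappa\to0$ as $\dt\to0$. Hence the factor in Theorem~\ref{th:rate} is $(1+o(1))\rho$. Moreover, there is $\dt_0>0$ such that \eqref{DN} converges linearly from every initial guess whenever
\begin{equation*}
\dt\le\dt_0\quad\text{and}\quad0<\omega\le\tfrac12\big(\sqrt\beta+2\sqrt{\gamma\rho}\,\big)^{-2}.
\end{equation*}
The threshold $\dt_0$ depends on $\theta^n$ only through its maximum norm and its modulus of continuity.
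\end{theorem}

\begin{proof}
Below, $C$ depends only on $\Omega$ and the bounds on the coefficients, and $\dt\le1$. Fix $\delta>0$ and a Lipschitz function $\bar u$ with $|\bar u-u^n|\le\delta/2$. Its Lipschitz constant $G$ can be bounded in terms of $\delta$, the maximum norm of $u^n$ and its modulus of continuity. Put $\tilde u=u^n+\dt f/c$. For small $\dt$ we have $|\tilde u-\bar u|\le\delta$, and \eqref{ueq} becomes
\begin{equation}\label{utilde}
\int A\nabla u\cdot\nabla v\,dx+\frac1{\dt}\int c\,(u-\tilde u)v\,dx=0 .
\end{equation}
Let $y=u-\bar u$ and $N(v)^2=\|\nabla v\|_{L^2}^2+\|v\|_{L^2}^2/\dt$.

We first bound $y$ by Stampacchia's method. For $t\ge\delta$, the function $v=(y-t)_+$ lies in $V$, and $u-\tilde u\ge y-t$. If $j(t)$ is the measure of $\{y>t\}$, then \eqref{utilde} gives $N(v)^2\le CG^2j(t)$. By the Sobolev and H\"older inequalities, there are $q>2$ and $s>0$ with $\|v\|_{L^q}\le C\dt^{s}N(v)$. Therefore
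\begin{equation*}
j(t')\le\Big(\frac{CG\dt^s}{t'-t}\Big)^qj(t)^{q/2},\qquad t'>t\ge\delta .
\end{equation*}
Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS} states that a nonincreasing function with $j(t')\le(B/(t'-t))^qj(t)^{q/2}$, $q>2$, vanishes at $\delta+C_qB\,j(\delta)^{1/2-1/q}$. Thus $y\le\delta+CG\dt^s$. The same argument applies to $-y$. For small $\dt$ we obtain $|y|\le2\delta$ and $|u-\tilde u|\le3\delta$.

Now test \eqref{utilde} with $y\varphi^2$, where $\varphi\in V$ is bounded. Since $\nabla y=\nabla u-\nabla\bar u$,
\begin{equation*}
\|\varphi\nabla u\|_{L^2}^2\le C\big(G\|\varphi\|_{L^2}+\delta\|\nabla\varphi\|_{L^2}\big)\|\varphi\nabla u\|_{L^2}+\frac{C\delta^2}{\dt}\|\varphi\|_{L^2}^2 .
\end{equation*}
Young's inequality gives $H^2\le C(\delta^2+G^2\dt)$. As $\delta$ was arbitrary, $H\to0$. Choose $\dt_0$ such that $\gamma\kappa\le1/2$ for $\dt\le\dt_0$, and apply Theorem~\ref{th:relax}.
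\end{proof}

When \eqref{ext} applies, $\omega$ and the resulting rate can be chosen independently of $\dt\le\dt_0$. The theorem concerns one time step. A single $\dt_0$ serves all steps along which the computed temperatures remain bounded and equicontinuous.

\section{Extension of the Analysis}

We now let the material in $\Omega_1$ flow, in the spatially continuous setting. Assume that $\lambda_1$ and $\alpha_1$ are constant, while the structure remains nonlinear. Let $\mathbf w$ be a Lipschitz velocity field on $\Omega_1$ with
\begin{equation*}
\nabla\cdot\mathbf w=0,\qquad \mathbf w\cdot\mathbf n=0\ \text{ on }\Gamma,\qquad \mathbf w\cdot\mathbf n\ge0\ \text{ on }\partial\Omega_1\setminus\Gamma_D .
\end{equation*}
We add $\alpha_1\int_{\Omega_1}(\mathbf w\cdot\nabla\theta)v\,dx$ to $R_1$. Since $\int_{\Omega_1}(\mathbf w\cdot\nabla v)v\,dx\ge0$ for $v\in V_1$, the solvability statements and the maximum principle of Lemma~\ref{lem:cacc} remain valid.

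The fluid problem is linear, so $S_1(g)-S_1(\theta_\Gamma)=T(g-\theta_\Gamma)$. Here $T\eta\in\Lambda'$ is determined, together with a function $y\in V_1$ with trace $\eta$, by
\begin{equation}\label{Tdef}
\langle T\eta,v|_\Gamma\rangle=\int_{\Omega_1}\lambda_1\nabla y\cdot\nabla v+\alpha_1\Big(\mathbf w\cdot\nabla y+\frac y{\dt}\Big)v\,dx,\qquad v\in V_1 .
\end{equation}
The role of $\rho$ is taken by
\begin{equation*}
\rho_{\mathbf w}=\frac1{\lambda_2^-}\sup_{\eta\neq0}\frac{\|T\eta\|_*}{\|\eta\|_2}.
\end{equation*}
This is the operator norm of the linear iteration in which the structure has conductivity $\lambda_2^-$ and diffusivity $D_2^+$. It equals $\rho$ if $\mathbf w=0$, and in general it may exceed the spectral radius.

\begin{theorem}\label{th:flow}
In this setting let $f=0$ and $\omega=1$, and let $\theta^n$ and $\theta_D$ take values in $[\theta_{\min},\theta_{\max}]$. Then, for every $g^0\in\theta_\Gamma+\Lambda$,
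\begin{equation*}
\|z^{k+1}\|_2\le\rho_{\mathbf w}\big(1+\kappa_1(1+\rho_{\mathbf w})\big)\|z^k\|_2,\qquad
\kappa_1=\frac{3\sqrt\beta\,\lambda_2^+L\,(\theta_{\max}-\theta_{\min})}{2a^+}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\theta_0$ be the midpoint of the temperature interval, $R$ half its length, and $F=\theta-\theta_0$. Then $|F|\le R$ and
\begin{equation}\label{quarter}
(\theta-\theta^n)F\ge F^2-R|F|\ge-R^2/4 .
\end{equation}
For $z\in\Lambda$, let $\varphi\in V$ be the minimal extension of $z$ on $\Omega_2$, and the solution of \eqref{Tdef} with trace $z$ on $\Omega_1$. We claim that
\begin{equation}\label{claim}
\|\varphi\nabla u\|_{L^2(\Omega_2)}\le3\sqrt\beta\,(1+\rho_{\mathbf w})R\lambda_2^+\|z\|_2 .
\end{equation}
By density and Fatou's lemma we may assume that $z$ is bounded. Then $\varphi$ is bounded by the maximum principle, and we can test \eqref{step} with $F\varphi^2$.

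The velocity is eliminated by using the equation for $\varphi$. Integrating by parts and inserting $v=F^2\varphi$ in \eqref{Tdef}, we get
\begin{align*}
\alpha_1\int_{\Omega_1}F\varphi^2\,\mathbf w\cdot\nabla\theta\,dx&\ge-\alpha_1\int_{\Omega_1}F^2\varphi\,\mathbf w\cdot\nabla\varphi\,dx\\
&\ge-\langle Tz,F^2\varphi|_\Gamma\rangle+\lambda_1\int_{\Omega_1}F^2|\nabla\varphi|^2+2F\varphi\nabla\theta\cdot\nabla\varphi\,dx .
\end{align*}
Adding $\lambda_1\nabla\theta\cdot\nabla(F\varphi^2)$ to the last integrand, including its factor $\lambda_1$, gives
\begin{equation*}
\lambda_1|\varphi\nabla\theta+2F\nabla\varphi|^2-3\lambda_1F^2|\nabla\varphi|^2 .
\end{equation*}
Also $\int_{\Omega_1}\lambda_1|\nabla\varphi|^2+\alpha_1\varphi^2/\dt\,dx\le\langle Tz,z\rangle$. With \eqref{quarter}, we conclude that
\begin{equation*}
R_1(\theta;F\varphi^2)\ge-3R^2\langle Tz,z\rangle-\langle Tz,F^2\varphi|_\Gamma\rangle .
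\end{equation*}

Put $X^2=\int_{\Omega_2}\lambda_2(\theta)\varphi^2|\nabla\theta|^2dx$ and $Y=R\sqrt{\lambda_2^+}\,\|z\|_2$. Since
\begin{equation*}
|F^2\varphi|_2\le R^2\|z\|_2+\frac{2RX}{\sqrt{\lambda_2^-}},
\end{equation*}
the previous bound yields $R_1(\theta;F\varphi^2)\ge-4\rho_{\mathbf w}Y^2-2\rho_{\mathbf w}XY$. On $\Omega_2$, \eqref{quarter} and $\alpha_2^+\le\beta\lambda_2^+/D_2^+$ give
\begin{equation*}
R_2(\theta;F\varphi^2)\ge X^2-2XY-\beta Y^2/4 .
\end{equation*}
The two residuals add up to zero, so
\begin{equation*}
X^2\le2(1+\rho_{\mathbf w})XY+(4\rho_{\mathbf w}+\beta/4)Y^2 .
\end{equation*}
Using $4\rho_{\mathbf w}\le(1+\rho_{\mathbf w})^2$, we obtain
\begin{equation*}
X\le\big((1+\sqrt2)(1+\rho_{\mathbf w})+\tfrac12\sqrt\beta\,\big)Y\le3\sqrt\beta\,(1+\rho_{\mathbf w})Y .
\end{equation*}
This proves \eqref{claim}, because $\nabla u=\lambda_2(\theta)\nabla\theta$.

Finally take $z=z^k$. We have $\zeta=\lambda_1(g^k-\theta_\Gamma)$ and $a^+=\lambda_1/\lambda_2^-$, so $\|r^k\|_*\le\rho_{\mathbf w}\|\zeta\|_2/a^+$. Bound $\|\zeta\|_2$ by \eqref{psi} and \eqref{claim}, and use $\|z^{k+1}\|_2\le\|r^k\|_*$ as in Theorem~\ref{th:rate}.
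\end{proof}

A faster flow may increase the linear factor $\rho_{\mathbf w}$, but it has no other effect on the bound.

\section{Test Cases}

\subsection{Cooling of Steel}

The computations in \cite{MB} use the following model of the steel 51CrV4 \cite{Quint}:
\begin{gather*}
\lambda_2=40.1+0.05\,\theta-10^{-4}\theta^2+4.9\cdot10^{-8}\theta^3,\qquad
\alpha_2=7836\,c_p,\\
c_p=-10\ln\frac{e^{-c_{p1}/10}+e^{-c_{p2}/10}}2,\\
c_{p1}=34.2\,e^{0.0026\theta}+421.15,\qquad c_{p2}=956.5\,e^{-0.012(\theta-900)}+0.45\,\theta .
\end{gather*}
We take the range $[273,1145]$ of those computations and continue the laws by constants outside it. On this range $39\le\lambda_2\le47.5$ and $|\lambda_2'|\le0.0181$. The function $c_{p1}$ increases, $c_{p2}$ decreases, and both are below $850$ at $\theta=970$. Since $0\le c_p-\min\{c_{p1},c_{p2}\}\le10\ln2$, we have $490\le c_p\le860$. Hence $\beta\le2.14$.

Let the other material be any one with constant properties, and let $f=0$. Then $L\le0.0181\,\lambda_1/(\lambda_2^-)^3$ and $\ell\le47.5\cdot872$, which gives
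\begin{equation*}
\kappa_0\le0.26,\qquad\gamma\le1.22,\qquad\kappa_1\le1.1 .
\end{equation*}
Without flow, the nonlinear error reduction factor is thus at most $1.26\rho$ on every geometry and for every time step. Since $\gamma\kappa_0<0.32$, the relaxed iteration always converges globally for small $\omega$. For air with $\lambda_1=0.0243$ and $\alpha_1=1299.5$ on mirror symmetric subdomains, \eqref{ext} gives a factor below $8\cdot10^{-4}$. With any flow as in section 4, the unrelaxed iteration converges globally as soon as $\rho_{\mathbf w}\le0.39$.

\subsection{An Unstable Problem}

In a steady problem with sources, neither Lemma~\ref{lem:cacc} nor Theorem~\ref{th:small} restricts $\kappa$. We show that the iteration can then really fail.

\begin{theorem}\label{th:counter}
Suppose that $\lambda_1/\lambda_2$ is not constant, and let $\delta>0$. There are an annulus $\Omega\subset\R^2$, divided by two smooth arcs into connected Lipschitz domains $\Omega_1$ and $\Omega_2$, and a bounded source $f$ with the following properties.
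\begin{enumerate}
\item The steady problem with $\theta=0$ on $\partial\Omega$ has a solution $\theta\in C^{1,1}(\overline\Omega)$, and its linear rate satisfies $\rho\le(1+\delta)a^+$.
\item For every $\omega>0$, the fixed point $\theta_\Gamma$ of \eqref{DN} is unstable. That is, there is $r_0>0$ such that initial guesses with arbitrarily small $\|z^0\|_2$ produce iterates with $\|z^k\|_2>r_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the cylinder $(0,1)\times(\R/2\varepsilon\mathbb Z)$, with zero Dirichlet data at both ends and
\begin{equation*}
\Omega_1=\{|y|<\varepsilon h(x)\},\qquad\Omega_2=\{\varepsilon h(x)<y<2\varepsilon-\varepsilon h(x)\}.
\end{equation*}
The conformal map $\exp(\pi(x+iy)/\varepsilon)$ carries the cylinder to an annulus. It preserves Dirichlet integrals and the iteration, and multiplies $f$ by a bounded factor. We will choose smooth functions $h$ and $U$ on $[0,1]$ with $\frac12-\delta'\le h\le\frac12$, and with $h=\frac12$ and $U=0$ near both ends. Here $\delta'>0$ is small, depending only on $\delta$. The function $U$ will be the trace of $u$. We write $b(x)=a(U(x))$.

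\medskip\noindent\emph{Step 1: a limit problem with a complex eigenvalue.}
For $\operatorname{Re}\nu>0$ put $\chi=hb+\nu(1-h)$, and define on complex $H_0^1(0,1)$
\begin{equation*}
B_0(\nu;\varphi,\psi)=\int_0^1(\chi\varphi'+hb'\varphi)\overline{\psi'}\,dx .
\end{equation*}
An element of the kernel satisfies $\chi\varphi'+hb'\varphi=\text{const}$. Solving this equation shows that the kernel is nontrivial exactly when
\begin{equation*}
Z(\nu):=\int_0^1\frac{e^{\xi(x)}}{\chi(x)}\,dx=0,\qquad\text{where }\ \xi(x)=\int_0^x\frac{hb'}{\chi}\,dx .
\end{equation*}
We arrange that $Z(\nu_0)=0$ for $\nu_0=a^++3+i$.

Choose $U_1,U_2$ with $b_1=a(U_1)<b_2=a(U_2)$. When $(h,U)$ runs once around the rectangle with sides $[\frac12-\delta',\frac12]$ and $[U_1,U_2]$, the increment of $\xi$ is
\begin{equation*}
\pm\int_{b_1}^{b_2}\int_{1/2-\delta'}^{1/2}\partial_h\Big(\frac h\chi\Big)\,dh\,db=\pm\int_{b_1}^{b_2}\int_{1/2-\delta'}^{1/2}\frac{\nu_0}{\chi^2}\,dh\,db .
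\end{equation*}
Its imaginary part is not zero, because
\begin{equation*}
\operatorname{Im}\frac{\chi^2}{\nu_0}=(1-h)^2-\frac{h^2b^2}{|\nu_0|^2}>0
\end{equation*}
on the domain of integration.

Take a smooth path $(h(t),U(t))$, $0\le t\le1$, that rests at $(\frac12,0)$ near both ends and runs around the rectangle many times in between, stopping at the corners. Since $|\arg\chi|<\pi/2$, with enough turns the argument of $e^\xi/\chi$ covers an interval longer than $2\pi$. The curve $e^\xi/\chi$ then meets every ray from the origin. Consider the numbers $\int_0^1w\,e^\xi\chi^{-1}dt$ with $w$ smooth and positive. They form a convex cone whose closure contains the curve. This cone is therefore dense in $\mathbb C$, and being convex it equals $\mathbb C$. Pick $w$ for which the integral vanishes, normalized by $\int_0^1w\,dt=1$, and use $x=\int_0^tw\,dt$ as the new parameter. The function $\xi$ is invariant under this change, so $Z(\nu_0)=0$. This fixes $h$ and $U$.

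The function $Z$ is holomorphic, and it is positive for $\nu>0$. Hence there is a closed disc $\mathcal D\subset\{\operatorname{Re}\nu>a^++2\}$ centred at $\nu_0$ with $Z\ne0$ on $\partial\mathcal D$.

\medskip\noindent\emph{Step 2: the eigenvalue persists in 2D.}
We show that for small $\varepsilon$ there are $\nu\in\mathcal D$ and a nonzero complex $\varphi\in V$ with
\begin{equation}\label{eig}
\int_{\Omega_1}\nabla(b\varphi)\cdot\nabla\overline\psi+\nu\int_{\Omega_2}\nabla\varphi\cdot\nabla\overline\psi=0\quad\text{for all }\psi\in V .
\end{equation}
Substitute $y=\varepsilon\hat y$ and divide by $2\varepsilon$. This gives a form $B_\varepsilon(\nu;\cdot,\cdot)$ on $H_0^1(Q)$, where $Q=(0,1)\times(\R/2\mathbb Z)$. Uniformly in $\varepsilon$ and $\nu\in\mathcal D$,
\begin{equation}\label{garding}
\operatorname{Re}B_\varepsilon(\nu;\varphi,\varphi)\ge c_0\big(\|\partial_x\varphi\|_{L^2}^2+\varepsilon^{-2}\|\partial_{\hat y}\varphi\|_{L^2}^2\big)-C\|\varphi\|_{L^2}^2
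\end{equation}
with $c_0>0$. So $B_\varepsilon$, and likewise $B_0$, defines a Fredholm operator of index zero. If $\psi$ depends only on $x$, then $B_\varepsilon(\nu;\varphi,\psi)$ does not depend on $\varepsilon$. If $\varphi$ also depends only on $x$, it equals $B_0(\nu;\varphi,\psi)$.

Suppose that, along a sequence $\varepsilon\to0$, the form $B_\varepsilon$ has trivial kernel for all $\nu\in\mathcal D$. Given $F\in L^2(0,1)$, the solution $\varphi_\varepsilon(\nu)$ of $B_\varepsilon(\nu;\varphi,\psi)=\frac12\int_QF\overline\psi$ is then holomorphic near $\mathcal D$. Its $L^2$ norm attains its maximum over $\mathcal D$ at some $\nu_\varepsilon\in\partial\mathcal D$.

These maxima are bounded. If they were not, we could normalize $\varphi_\varepsilon(\nu_\varepsilon)$ in $L^2$. By \eqref{garding}, a subsequence would converge weakly in $H^1$ and strongly in $L^2$ to a nonzero function of $x$ alone. This function would lie in the kernel of $B_0$ at a point of $\partial\mathcal D$, which is impossible.

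By the same compactness, a subsequence of $\varphi_\varepsilon(\nu_0)$ converges to a solution of $B_0(\nu_0;\varphi,\psi)=\int_0^1F\overline\psi\,dx$. As $F$ is arbitrary, the Fredholm operator $B_0(\nu_0)$ has dense range, and so it is bijective. This contradicts $Z(\nu_0)=0$.

\medskip\noindent\emph{Step 3: the data.}
The map $(x,y)\mapsto(x,\varepsilon-y(1-h)/h)$ takes $\Omega_1$ onto $\Omega_2$ and fixes $\Gamma$ pointwise. Its derivative differs from a reflection by $O(\delta')+O(\varepsilon)$, where only the second constant depends on $h$. Composition with this map gives $\sigma\le1+\delta$ if $\delta'$, and then $\varepsilon$, are small. We fix such an $\varepsilon$ for which \eqref{eig} also holds.

Choose a smooth function $u$, compactly supported in the cylinder, with $u=U(x)$ and $\partial_{\mathbf n}u=0$ on $\Gamma$. Put $\theta=K_2^{-1}(u)$ and $f=-\Delta K_m(\theta)$ in $\Omega_m$. Then $\theta\in C^{1,1}$ and $f$ is bounded. Both normal fluxes vanish on $\Gamma$, so $\theta$ solves the steady problem. This proves the first assertion.

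\medskip\noindent\emph{Step 4: instability.}
Let $T_m$ be the Dirichlet-to-Neumann map of the Laplacian on $\Omega_m$, with zero values at the ends, and let $\mathcal T=T_2^{-1}T_1$. The iteration is
\begin{align*}
z^{k+1}&=(1-\omega)z^k-\omega\mathcal T\big(\Phi(U+z^k)-\Phi(U)\big)=Mz^k+\mathcal N(z^k),\\
Mz&=(1-\omega)z-\omega\mathcal T(bz).
\end{align*}
In \eqref{eig}, $b\varphi$ is harmonic in $\Omega_1$ and $\varphi$ is harmonic in $\Omega_2$. So the trace $z_*$ of $\varphi$ is nonzero and satisfies $T_1(bz_*)+\nu T_2z_*=0$. Hence $M$ has the eigenvalue $1+\omega(\nu-1)$, whose modulus exceeds $s_0=1+\omega(1+a^+)$.

Since $h$ is constant near the ends, reflection in $x$ produces two smooth domains in a flat torus with a common boundary. The operators $T_m$ are the restrictions of their Dirichlet-to-Neumann maps to functions that are odd in $x$. These maps are elliptic pseudodifferential operators of order one with the same principal symbol \cite[Chapter 7, Section 11]{Tay}. Therefore $\mathcal T-I=T_2^{-1}(T_1-T_2)$ is compact on $L^2(\Gamma)$. On that space, $M$ is a compact perturbation of multiplication by $1-\omega-\omega b$. Its spectrum outside the disc of radius $s_0$ thus consists of isolated eigenvalues. Furthermore, $|\Phi(U+z)-\Phi(U)-bz|\le Lz^2/2$. The embedding $H^{1/4}\subset L^4$ on curves and interpolation give
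\begin{equation}\label{rem}
\|\mathcal N(z)\|_{L^2}\le C\|z\|_{L^4}^2\le C\|z\|_2\|z\|_{L^2}.
\end{equation}

We finish with the standard invariant cone argument. Choose $s$ with $s_0<s<|1+\omega(\nu-1)|$ such that the circle of radius $s$ misses the spectrum. Split $z=z_++z_-$ by the spectral projections for the outside and the inside of this circle. These projections are real. There are norms $|\cdot|$ on the two subspaces, equivalent to the $L^2$ norm, and $s'>0$ such that
\begin{equation*}
|Mz_+|\ge(s+s')|z_+|,\qquad|Mz_-|\le(s-s')|z_-| .
\end{equation*}
By \eqref{rem}, there is $r_0>0$ such that $|\mathcal N(z)_\pm|\le s'|z_+|$ whenever $\|z\|_2\le r_0$ and $|z_-|\le|z_+|$. As long as $\|z^k\|_2\le r_0$, the iteration therefore preserves the cone $|z_-|\le|z_+|$, and $|z_+^{k+1}|\ge s|z_+^k|$ in it. Start from any small nonzero multiple of $\operatorname{Re}z_*$, or of $\operatorname{Im}z_*$ if the real part vanishes. This lies in $\Lambda$ and in the cone. Since $s>1$, the iterates must leave the ball $\|z\|_2\le r_0$.
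\end{proof}

If $\lambda_1/\lambda_2$ is constant, the steady iteration is linear in $z$ and converges for small $\omega$ \cite{QV}. Hence a pair of conductivities admits a stable relaxation parameter on all planar geometries and for all bounded sources \emph{if and only if} their ratio is constant.

The theorem applies to air and steel, where $a^+<7\cdot10^{-4}$. In the example every linear problem with coefficients frozen at one temperature then has a rate below $10^{-3}$, and yet the nonlinear iteration is unstable. The cause is the joint oscillation of the interface temperature and the thickness of the layers, which moves an eigenvalue off the real axis. This cannot happen in 1D, where the interface is a single point.

\section{Summary and Conclusions}

We analyzed the Dirichlet--Neumann iteration for heat equations with temperature dependent conductivities and heat capacities. Without sources, the nonlinear error reduction factor is at most the linear rate times a constant that depends only on the materials and the temperature range. This holds for any initial guess, geometry and time step, and for two-point flux schemes. For the steel considered in \cite{MB}, coupled to a material with constant properties, the constant is at most $1.26$. For the spatially continuous problem, a similar bound holds with incompressible convection in a fluid with constant properties. These results give a rigorous basis for estimating nonlinear rates from above by linear ones.

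Such estimates do need hypotheses. With sources, steady problems in 2D can be unstable for every positive relaxation parameter, however weakly the ratio of the conductivities varies. For a spatially continuous unsteady problem with a continuous, compatible previous temperature, a smaller time step together with flux relaxation always restores global convergence. Compressible flow is not covered by our analysis. Neither are discretizations without a maximum principle, or the particular scheme of \cite{MB}, which uses a consistent mass matrix and a one-sided second order flux.

\end{document}
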